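# Bounded memory and the Prisoners' Dilemma: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Roy (2006) studies quantal response learning by players whose memory has complexity at most ζ. He shows that play has a stationary limit. He also asserts that, for every finite ζ, increasing rationality selects cooperation in one class of Prisoners' Dilemmas and defection in another. We prove the convergence theorems at full strength by one short argument. The selection result cannot be proved at full strength, because it is false. Its cooperative half holds for the whole class exactly when ζ ≤ 4, and its defecting half exactly when ζ ≤ 2. The valid cases and the counterexamples follow from a single elementary inequality. The same inequality gives stronger payoff conditions under which both conclusions hold for any given ζ.

**Keywords:** bounded memory, quantal response learning, stochastic stability, long run outcomes.

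## 1. Introduction

Two neighbours decide each week whether to help maintain a shared garden. Each judges helping and shirking by what these actions have paid in the weeks she still remembers. If they have always acted alike, helping looks better to both, although shirking is dominant. If one recalls helping alone, they may draw different lessons from the same past. Which habit prevails when they rarely make mistakes?

Roy (2006) addresses this question with a bounded memory version of the quantal response approach of McKelvey and Palfrey (1995). His Theorems 4.1 and 4.2 say that the distribution of the players' memory converges geometrically. His Propositions 5.1 and 5.2, which he presents as the main contribution, identify the limit as rationality grows in two classes of Prisoners' Dilemmas.

Roy obtains convergence from four lemmas on the memory process, a contraction argument following Billingsley (1986), and a spectral test for primitivity. He then approaches selection through a seven-step examination of the limiting transition matrix. We know of no later proof or correction for this model.

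We replace this development by two observations. First, the last ζ outcomes determine the memory. Together with the classical argument of Doeblin (1938), presented for example by Cañizo and Mischler (2021, Section 2), this gives both convergence theorems at once, with Roy's constants. Second, a stationary chain enters a set as often as it leaves it. This settles selection:

| Roy's assertion | True throughout the class for | Counterexample for |
|---|---|---|
| cooperation is selected | ζ = 1, 2, 3, 4 | every ζ ≥ 5 |
| defection is selected | ζ = 1, 2 | every ζ ≥ 3 |

Thus we prove Roy's Theorems 4.1 and 4.2 and his Proposition 5.1 in full. We prove each half of his Proposition 5.2 for every ζ for which it is true, and refute it for all others.

The general tools are not new. Comparing the rarity of transitions is the method of stochastic stability, as in Young (1993). Our inequality is an elementary form of the radius and coradius comparison of Ellison (2000), whose step-by-step idea underlies the case ζ = 4. Betz and Le Roux (2016) develop related methods based on escape probabilities. Banchio and Mantegazza (2022) and Douglas, Provost and Sundararajan (2026) explain, for other learning rules, how synchronized actions make cooperation look profitable. The route to cooperation with one-period memory is Roy's own.

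Section 2 describes the model and Section 3 the memory process. Section 4 proves convergence. Section 5 proves selection for small cognitive bounds, and Section 6 gives the counterexamples. Section 7 restores selection under stronger payoff conditions, and Section 8 concludes.

## 2. The environment

Two players repeat a finite game with positive payoffs and set of outcomes $A$. From Section 5 onwards it is the Prisoners' Dilemma

$$
\begin{array}{c|cc}
 & C & D\\ \hline
C & \beta,\beta & \varepsilon,\alpha\\
D & \alpha,\varepsilon & \theta,\theta
\end{array}
\qquad \alpha>\beta>\theta>\varepsilon>0 .
$$

### 2.1. Complexity of histories

A history is a word over $A$, with its oldest letter on the left. We write $a^k$ for $k$ repetitions of $a$. The *complexity* of a word is its length plus the number of distinct letters in it, minus one.

Fix an integer $\zeta\ge1$, the *cognitive bound*. After history $h$, the players' *memory* $m(h)$ is the longest suffix of $h$ with complexity at most $\zeta$.

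### 2.2. Behavior of the players

A player's *perceived payoff* $\pi^k$ from action $k$ is its average payoff over the remembered periods in which she used it. If there are none, it is the uniform average of the payoffs that $k$ can yield. The players choose independently, with the Luce (1959) probabilities

$$
\sigma^k=\frac{(\pi^k)^\lambda}{\sum_j(\pi^j)^\lambda}. \tag{1}
$$

Here $\lambda\in[0,\infty)$ measures rationality. Perfect rationality is studied through the limit $\lambda\to\infty$.

## 3. Analysis of the memory process

Let $\mathcal M=\{m(w):w\in A^\zeta\}$.

**Lemma 3.1** *After the first $\zeta$ periods, the memory is a Markov chain on $\mathcal M$. Its transition matrix $F$ has $F^\zeta(h,h')>0$ for all $h,h'\in\mathcal M$.*

*Proof.* Appending a letter increases complexity, so a forgotten letter is never recalled. That is, $m(ha)=m(m(h)a)$, which gives the Markov property. A memory has at most $\zeta$ letters, so playing $w\in A^\zeta$ leads from any memory to $m(w)$. By (1), every such $w$ has positive probability. ■

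## 4. Convergence

Put $\gamma=\min_{h,h'}F^\zeta(h,h')$ and $\rho=1-\gamma|\mathcal M|$. By Lemma 3.1, $0\le\rho<1$.

**Theorem 4.1** *For every $\zeta\ge1$, the chain has a unique stationary distribution $\mu_\lambda$, and for all $h,h'\in\mathcal M$ and $t\ge\zeta$,*

$$
|F^t(h,h')-\mu_\lambda(h')|\le\rho^{\lfloor t/\zeta\rfloor}. \tag{2}
$$

*Proof.* Like every finite chain, $F$ has a stationary distribution $\mu_\lambda$. Subtract $\gamma$ from each entry of $F^\zeta$ to obtain a nonnegative matrix $Q$ with row sums $\rho$. The matrices $F^\zeta$ and $Q$ act identically on row vectors with sum zero, and map them to such vectors. Hence, for any distribution $x$,

$$
xF^{n\zeta}-\mu_\lambda=(x-\mu_\lambda)F^{n\zeta}=xQ^n-\mu_\lambda Q^n .
$$

Both vectors on the right have entries in $[0,\rho^n]$. Taking $n=\lfloor t/\zeta\rfloor$ and letting $x$ be row $h$ of $F^{t-n\zeta}$ gives (2), which implies uniqueness. ■

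The case $\zeta=1$ is Roy's Theorem 4.1, and the case $t=n\zeta$ is his Theorem 4.2. His state space consists of all nonempty words of complexity $\zeta-1$ or $\zeta$, and it contains $\mathcal M$. If it is larger, the extra words have zero columns in $F^\zeta$. His bound then equals 1, so nothing is lost by using $\mathcal M$.

Inequality (2) also gives convergence along all dates. In particular the chain is aperiodic, contrary to Roy's Lemma 3.4(ii). The proof uses only that choice probabilities are positive functions of the memory. It therefore covers arbitrary fixed beliefs about unused actions, and the exponential logit rule as well.

Let $\nu_\lambda(a)$ be the stationary probability that outcome $a$ is played. The memory is $a^\zeta$ exactly when the last $\zeta$ outcomes equal $a$, so

$$
1-\nu_\lambda(a)\le1-\mu_\lambda(a^\zeta)\le\zeta\,\bigl(1-\nu_\lambda(a)\bigr). \tag{3}
$$

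We say that $a$ is *selected* if $\mu_\lambda(a^\zeta)\to1$ as $\lambda\to\infty$. By (3), this is equivalent to $\nu_\lambda(a)\to1$.

## 5. Long run outcomes with small cognitive bounds

Write

$$
R=(C,C),\quad P=(D,D),\quad S=(C,D),\quad T=(D,C),
$$

and let

$$
p=\frac{\beta+\varepsilon}{2},\qquad q=\frac{\alpha+\theta}{2}
$$

be the perceived payoffs of $C$ and $D$ when unused. Always $p<q$. Roy's two classes are

$$
\text{(I)}\quad q<\beta\ \text{ and }\ p>\theta,
\qquad\qquad
\text{(II)}\quad q>\beta\ \text{ and }\ p<\theta .
$$

His Propositions 5.1 and 5.2 assert that, for every finite $\zeta$, $R$ is selected under (I) and $P$ under (II).

### 5.1. Rates and flows

At a given memory, the *rate* of a player's action $k$ is $r=\pi^k/\max\{\pi^C,\pi^D\}$. By (1), she chooses it with probability between $r^\lambda/2$ and $r^\lambda$. An action of rate less than 1 is a *mistake*. The rate of an outcome, or of a finite path of play, is the product of the rates of its actions. An outcome or path of rate 1 is *free*.

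For $B\subset\mathcal M$, let

$$
\Phi(B)=\sum_{h\in B,\ h'\notin B}\mu_\lambda(h)F(h,h')
$$

be the stationary flow out of $B$. All estimates below are for $\lambda\to\infty$, with the game and $\zeta$ fixed.

**Lemma 5.1** *If a path of rate $r$ leads from $h\notin B$ into $B$, then*

$$
\mu_\lambda(h)=O\bigl(\Phi(B)\,r^{-\lambda}\bigr).
$$

*Proof.* Let the path have $n$ steps, and let $(X_t)$ be the stationary chain. Since $X_0$ and $X_n$ have the same law,

$$
4^{-n}r^\lambda\mu_\lambda(h)\le\Pr(X_0\notin B,\ X_n\in B)=\Pr(X_0\in B,\ X_n\notin B)\le n\,\Phi(B).\qquad ■
$$

Under (I), leaving $R^\zeta$ requires a mistake of rate $q/\beta$, so $\Phi(\{R^\zeta\})=O((q/\beta)^\lambda)$. Under (II), likewise, $\Phi(\{P^\zeta\})=O((p/\theta)^\lambda)$. The lemma therefore gives the following test.

**Corollary 5.1** *Under (I), $R$ is selected if every state has a path to $R^\zeta$ of rate greater than $q/\beta$. Under (II), $P$ is selected if every state has a path to $P^\zeta$ of rate greater than $p/\theta$.*

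Call $R$ and $P$ *symmetric*. A memory is symmetric if all its letters are, and *asymmetric* otherwise. Its *mirror image* is obtained by exchanging $S$ and $T$, that is, by exchanging the players. Up to mirror images, the following table lists $(\pi^C,\pi^D)$ at every memory with at most two distinct letters.

| Letters in memory | Player 1 | Player 2 |
|---|---|---|
| $R$ only | $(\beta,q)$ | $(\beta,q)$ |
| $P$ only | $(p,\theta)$ | $(p,\theta)$ |
| $R$ and $P$ | $(\beta,\theta)$ | $(\beta,\theta)$ |
| $T$ only | $(p,\alpha)$ | $(\varepsilon,q)$ |
| $T$ and $S$ | $(\varepsilon,\alpha)$ | $(\varepsilon,\alpha)$ |
| $T$ $j$ times, $P$ $k$ times | $\bigl(p,\frac{j\alpha+k\theta}{j+k}\bigr)$ | $(\varepsilon,\theta)$ |
| $T$ $j$ times, $R$ $k$ times | $(\beta,\alpha)$ | $\bigl(\frac{j\varepsilon+k\beta}{j+k},q\bigr)$ |

Here $j,k\ge1$. The first three rows give (a) below. The last four, together with $p<q$, give (b).

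**(a)** Under (I), $R$ is free at every symmetric memory. Repeating it gives a free path to $R^\zeta$.

**(b)** At an asymmetric memory with at most two distinct letters, $R$ is not free. If at least half of its letters are asymmetric, $P$ is the only free outcome.

### 5.2. ζ ≤ 3

**Proposition 5.1**

*(i) Under (I), $R$ is selected if $\zeta\le3$.*

*(ii) Under (II), $P$ is selected if $\zeta\le2$.*

*Proof.* (i) Every memory is constant or has length two. By (b), $P$ is free while the memory is asymmetric. Play it until the memory is symmetric, and then use (a).

(ii) Every memory is constant, and the table shows that $P$ is free at each. Play it $\zeta$ times.

In both cases Corollary 5.1 applies. ■

### 5.3. ζ = 4

Free play can now cycle, and we use Lemma 5.1 twice.

**Proposition 5.2** *Under (I), $R$ is selected if $\zeta=4$.*

*Proof.* Put $s=q/\beta$ and $u=(\alpha+2\theta)/3$. Then $u/p>s$, because

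$$
\frac uq=\frac{2+\theta/q}{3}>\frac{2+\theta/\beta}{3}>\frac{1+\theta/\beta}{2}>\frac p\beta .
$$

A nonconstant memory has two distinct letters and length at most three. From any state follow free outcomes, choosing $P$ whenever it is free. If a symmetric memory appears, (a) leads to $R^4$. Otherwise, by (b), $R$ is never played and so is eventually forgotten. After that, $P$ must at some point fail to be free, since four consecutive $P$'s would make the memory symmetric. By the table, this requires $u<p$ and a memory consisting of two $P$'s and one asymmetric letter.

If $u\ge p$, Corollary 5.1 therefore finishes the proof. If $u<p$, every state has a free path to $R^4$, to one of the free cycles

$$
TPP\to PPS\to ST\to TP\to TPP,
$$

$$
PTP\to PS\to PSP\to PT\to PTP,
$$

or to the mirror image of the first cycle. At each state of these cycles the free outcome is unique. Let $K$ consist of the first cycle and its mirror image.

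At $TPP$ or $SPP$, the outcome $P$ has rate $u/p$ and produces the symmetric memory $PPP$. By (a) and Lemma 5.1, applied to $\{R^4\}$,

$$
\mu_\lambda(K)=O\bigl((sp/u)^\lambda\bigr)\to0 .
$$

Now let $B=K\cup\{R^4\}$ and $w=\max\{u/p,\ p/q,\ \varepsilon/\theta\}$, so that $s<w<1$. Mistakes in $K$ have rate $u/p$, $p/q$, $\varepsilon/\theta$ or $\varepsilon/\alpha$. Hence

$$
\Phi(B)=O\bigl(s^\lambda+\mu_\lambda(K)w^\lambda\bigr).
$$

The second cycle has a path into $B$ of each of the three rates defining $w$:

- $P$ at $PTP$ has rate $u/p$ and produces $TPP$.
- $S$ at $PT$ has rate $p/q$ and produces $TS$.
- $R$ at $PTP$ has rate $\varepsilon/\theta$ and produces $PR$, to which (a) applies.

So every $h\notin B$ has a path into $B$ of rate at least $w$. Lemma 5.1 gives $\mu_\lambda(h)=O\bigl((s/w)^\lambda+\mu_\lambda(K)\bigr)\to0$. Thus $\mu_\lambda(R^4)\to1$. ■

## 6. Counterexamples with larger cognitive bounds

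In both examples the state that Roy predicts has limiting probability zero. By (3), the predicted outcome $a$ then satisfies $\limsup\nu_\lambda(a)\le1-1/\zeta$.

### 6.1. Defection with ζ ≥ 3

**Proposition 6.1** *The game $(\alpha,\beta,\theta,\varepsilon)=(14,6,4,1)$ satisfies (II), but $\mu_\lambda(P^\zeta)\to0$ for every $\zeta\ge3$.*

*Proof.* Here $p=7/2$ and $q=9$, so (II) holds. Let $B$ be the set of symmetric states containing $R$. If only $R$ is remembered, the unique free outcome is $P$, and the next memory ends in $RP$ because $\zeta\ge3$. At the other states of $B$ the unique free outcome is $R$.

Leaving $B$ therefore requires a mistake, of rate $\beta/q=\theta/\beta=2/3$. Hence $\Phi(B)=O((2/3)^\lambda)$. At $P^\zeta$, the outcome $R$ leads into $B$ and has rate $(7/8)^2>2/3$. Apply Lemma 5.1. ■

Roy's proof takes $R^\zeta$ to lead, in the limit, to $P^\zeta$ in $\zeta$ steps. In fact, after one joint defection the players compare $\beta$ with $\theta$ and return to cooperation.

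### 6.2. Cooperation with ζ ≥ 5

**Proposition 6.2** *Let $\zeta\ge5$ and $n=\zeta-1$. The game*

$$
(\alpha,\beta,\theta,\varepsilon)=\bigl(200n-241,\ 100n,\ 1,\ \tfrac12\bigr)
$$

*satisfies (I), but $\mu_\lambda(R^\zeta)\to0$.*

*Proof.* Here $p=50n+\frac14$ and $q=100n-120$, so (I) holds. Let $B$ be the set of asymmetric states containing no $R$. By Lemma 5.1, it suffices to find a path from $R^\zeta$ into $B$ of rate at least $0.7$, and to show that $\Phi(B)=O(0.67^\lambda)$.

STEP 1: entering $B$. Begin with

$$
R^\zeta\to R^{n-1}T\to R^{n-2}TT\to R^{n-4}TTP .
$$

The first step has rate $q/\beta=1-1.2/n\ge0.7$. The next two are free. Player 1 prefers $D$ in both, while player 2's perceived payoff from $C$ is first above $100n-100>q$ and then equal to $100n-200+1/n<q$.

For $n=4$ we have reached $B$. For $n\ge5$, consider a memory $R^kTTPT^{n-4-k}$ with $k\ge1$. Player 1 has

$$
\pi^D\ge\frac{2\alpha+\theta}{3}=\frac{400n-481}{3}>\beta=\pi^C,
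$$

and player 2 has $\pi^C\ge\beta/n>\theta=\pi^D$. So $T$ is free, and playing it lowers $k$ by one. At $k=0$ we are in $B$.

STEP 2: leaving $B$. An exit requires either playing $R$ or forgetting the last asymmetric letter. At any state of $B$ some player has $\pi^C=\varepsilon$ and $\pi^D\ge\theta$, so $R$ has rate at most $1/2$. Without playing $R$, the last asymmetric letter can be forgotten only by playing $P$ at $TP^{n-1}$ or $SP^{n-1}$. This has rate

$$
r_n=\frac{\alpha+(n-1)\theta}{np}=\frac{201n-242}{50n^2+n/4}.
$$

By symmetry between the players,

$$
\Phi(B)\le2^{-\lambda}+2\,r_n^\lambda\,\mu_\lambda(TP^{n-1}). \tag{4}
$$

We have $r_4<0.71$, $r_5<0.61$, and $r_n<4.02/n\le0.67$ for $n\ge6$. This settles $n\ge5$.

For $n=4$, consider the cycle

$$
TPP\to PPS\to PST\to STP\to TPP .
$$

Each arrow is the unique free step. The table shows this at $TPP$ and $PPS$, and at the other two states both players perceive $(\varepsilon,q)$. Mistakes on the cycle have rate $187/200.25$, $1/2$ or $\varepsilon/q$, all below $0.94$. The free path $TPPP\to PPPS\to PST$ enters the cycle, so Lemma 5.1 gives $\mu_\lambda(TPPP)=O(0.94^\lambda)$. Since $0.71\times0.94<0.67$, inequality (4) again gives the required bound. ■

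Step 2 of Roy's proof has both players defect whenever they remember only $T$ and $P$. But player 1 then remembers no use of $C$ and values it at $p$. She prefers it once enough $P$'s have diluted her payoff from $D$. The players can thus take turns cooperating alone.

## 7. A discussion of arbitrary cognitive bounds

Roy's qualitative message, that finite memory lets payoffs select either outcome, survives if the payoff conditions may depend on $\zeta$. Put $\kappa=\min\{\beta/\alpha,\ \varepsilon/\theta\}$.

**Proposition 7.1** *Let $\zeta\ge1$.*

*(i) Under (I), $R$ is selected if $q/\beta<\kappa^{2\zeta}$.*

*(ii) Under (II), $P$ is selected if $p/\theta<(\theta/\beta)^{2\zeta}$.*

*Proof.* (i) We show that at every memory some symmetric outcome has rate at least $\kappa^2$. Playing $\zeta$ such outcomes and then using (a) verifies Corollary 5.1.

Consider a player who remembers using both actions. Let $x$ and $y$ be the frequencies with which her opponent cooperated when she played $C$ and $D$ respectively. Then

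$$
\pi^C=x\beta+(1-x)\varepsilon,\qquad \pi^D=y\alpha+(1-y)\theta .
$$

If $x\le y$, then $D$ has rate 1. If $x\ge y$, then $C$ has rate at least $\kappa$. There are three cases.

- Both players remember using both actions. For each, $x-y$ has the sign of $n_Rn_P-n_Sn_T$, where $n_a$ counts the letter $a$ in the memory. So $P$ is free or $R$ has rate at least $\kappa^2$.
- Exactly one does. Her opponent's action was constant, so $x=y$. She can match his preferred action at rate at least $\kappa$.
- Neither does. The memory is constant, and (a) or (b) gives a free symmetric outcome.

(ii) Always $\pi^C\le\beta$ and $\pi^D\ge\theta$. Playing $P$ for $\zeta$ periods thus has rate at least $(\theta/\beta)^{2\zeta}$, and Corollary 5.1 applies. ■

The sign used in (i) is that of the empirical covariance of the players' actions. Douglas, Provost and Sundararajan (2026, Proposition 1) point out its relevance to comparisons of average payoffs.

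For every $\zeta$, each condition describes a nonempty open set of games. For small $\delta>0$, the payoffs $(3+\delta,3,1,1-\delta)$ satisfy (i), and $(5,3+\delta,3,1)$ satisfy (ii).

## 8. Conclusion

Convergence in Roy's model holds because any $\zeta$ outcomes can occur and they overwrite the memory. Selection is decided by comparing flows into and out of a few sets of memories. Under rule (1), Roy's payoff conditions guarantee cooperation exactly for $\zeta\le4$ and defection exactly for $\zeta\le2$. Beyond these bounds, forgetting creates cycles that can be more persistent than the predicted outcome. Proposition 7.1 gives sufficient conditions for every $\zeta$, but we have not classified all games for large $\zeta$.

## References

Banchio, M. and Mantegazza, G. (2022) Artificial Intelligence and Spontaneous Collusion. arXiv:2202.05946.

Betz, V. and Le Roux, S. (2016) Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. *Stochastic Processes and their Applications* **126**. arXiv:1412.6979.

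Billingsley, P. (1986) *Probability and Measure.* John Wiley & Sons.

Cañizo, J.A. and Mischler, S. (2021) Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

Doeblin, W. (1938) Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états. *Revue Mathématique de l'Union Interbalkanique* **2**, 77–105.

Douglas, C., Provost, F. and Sundararajan, A. (2026) The Illusion of Collusion. arXiv:2411.16574, version of February 2026.

Ellison, G. (2000) Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution. *Review of Economic Studies* **67**, 17–45.

Luce, R.D. (1959) *Individual Choice Behavior: A Theoretical Analysis.* John Wiley, New York.

McKelvey, R.D. and Palfrey, T.R. (1995) Quantal Response Equilibria for Normal Form Games. *Games and Economic Behavior* **10**, 6–38.

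Roy, J. (2006) Learning in games with bounded memory. *Control and Cybernetics* **35** (2).

Young, H.P. (1993) The Evolution of Conventions. *Econometrica* **61**, 57–84.
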